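\documentclass[11pt,oneside]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S^d}
\newcommand{\x}{\mathbf x}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\sm}{\sigma_{\mathrm{model}}}
\newcommand{\st}{\sigma_{\mathrm{true}}}
\newcommand{\diag}{\operatorname{diag}}

\title{Learning curves for infinitely wide ReLU networks\\ whose depth grows with the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine learning curves for the neural tangent kernel (NTK) and the Gaussian process kernel of a fully connected ReLU network whose depth $L$ grows with the sample size $n$. Interpolation of noisy labels is known to be inconsistent at fixed depth, and to give a constant predictor at infinite depth. We prove that between these extremes depth acts as a ridge penalty. For inputs of intrinsic dimension $d_*>1$, the NTK interpolant is consistent if and only if $n^{1/d_*}\ll L\ll n$. Throughout this window we find its error up to a factor $1+o(1)$, for every square-integrable target. For $d_*>2$, a suitable depth gives the minimax rate over a range of smoothness classes, with no regularization and no change to the activation. For Bayesian inference on the sphere at constant noise, we compute the depth-dependent exponents and show that learning stops at depth $n^{1/3}$.
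\end{abstract}

\section{Introduction}

Kernel learning curves are studied in large part because they describe very wide neural networks. It is natural to ask what they say about depth. For ReLU networks on a sphere, the available answers are discouraging: all fixed depths have the same spectral exponent, and at infinite depth the kernel degenerates. Both answers come from taking the limits in depth and sample size one after the other. Here we take them together and find a wide range of depths with a different behavior. In that range an ordinary infinitely wide ReLU network, trained until it fits noisy labels exactly, is consistent in fixed dimension and can be minimax optimal. We first describe the relevant literature and then list the results.

\paragraph{Power-law learning curves}
\citet{jin} analyzed Gaussian process regression (GPR) and kernel ridge regression with eigenvalues $\lambda_p\asymp p^{-\alpha}$, $\alpha>1$, and target coefficients of order $p^{-\beta}$. For a model noise variance of order $n^t$, their rate for the excess mean squared error is
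\begin{equation}\label{eq:jin}
\max\big\{\st^2\,n^{\frac{1-\alpha-t}{\alpha}},\ n^{\frac{(1-2\beta)(1-t)}{\alpha}}\big\},
\end{equation}
where $1-\alpha<t<1$ if the eigenfunctions are bounded. Related results are due to \citet{bordelon}, \citet{cui}, \citet{li} and \citet{misiakiewicz}. \citet{jin} close by asking for the exponents of deep networks. We shall see that \eqref{eq:jin} governs deep networks in an unexpected way: $n^t$ is the depth, there is no model noise, and $\alpha$ is smaller than one.

\paragraph{Kernels of deep networks}
Bayesian inference in an infinitely wide network is GPR with the neural network Gaussian process (NNGP) kernel \citep{cho,lee18}. Gradient training is kernel interpolation with the NTK \citep{jacot,lee19,arora}. For ReLU networks on $\Sp$ these kernels have $\alpha=1+3/d$ and $\alpha=1+1/d$, respectively, at every fixed depth \citep{bietti,chen}. When the data are fixed and $L\to\infty$, the NNGP kernel tends to a constant and the normalized NTK tends to a constant plus a multiple of the identity \citep{hayou19,hayou22,xiao}. The limiting classifier is a majority vote, although certain other activations give consistent classifiers \citep{radha}.

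The closest description of the kernel itself is by \citet{terjek}. They approximate the NTK by inverse cosine distances between activations and bound the spectrum of the kernel matrix as the depth grows. A refined expansion of the underlying angle recursion appears in \citet{infocost}. \citet{hanin} study joint limits of depth, width and sample size perturbatively, for nearly linear activations.

\paragraph{Interpolation in fixed dimension}
In high dimension the tail of the spectrum can act as a ridge and make interpolation harmless \citep{bartlett,liang}. In fixed dimension, interpolation with the Laplace kernel is inconsistent however its bandwidth is tuned \citep{rakhlin}. Inconsistency extends to other Sobolev kernels and to ReLU kernels of fixed depth \citep{buchholz,haas}; see also \citet{mallinar}. Optimal interpolating rules exist, but they were designed for the purpose. \citet{belkin} use local averaging with a singular kernel. \citet{haas}, whose conclusion is nearest to ours, add a narrow spike to the kernel and realize it by adding fast oscillations to the activation. We show that the unmodified ReLU produces a suitable spike through depth.

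\paragraph{Contributions}
\begin{itemize}[leftmargin=*]
\item We determine the eigenvalues of both kernels on $\Sp$ uniformly in the depth (Theorem~\ref{thm:spec}). They follow a broken power law, with $\alpha=1-1/d$ below frequency $L$.
\item We give a formula for the excess mean squared error that is exact to leading order, for regular input distributions and all square-integrable targets. It remains valid without a ridge (Theorem~\ref{thm:exact}).
\item We prove that NTK interpolation is consistent exactly when $n^{1/d_*}\ll L\ll n$, and identify depths at which it is minimax optimal (Theorem~\ref{thm:window}). On the sphere we compute the power law together with its constants (Theorem~\ref{thm:power}).
\item For the NNGP prior at constant noise, we find the order of the Bayesian generalization error and of the stochastic complexity as functions of $n$ and $L$ (Theorem~\ref{thm:bayes}).
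\end{itemize}

\section{Kernels and generalization error for deep ReLU networks}

Let $\rho$ be a probability measure on the unit sphere $\Sp\subset\mathbb R^{d+1}$, $d\ge2$, and let $f\in L^2(\rho)$. The sample $D_n=\{(x_i,y_i)\}_{i=1}^n$ has independent inputs $x_i\sim\rho$ and labels $y_i=f(x_i)+\epsilon_i$. The $\epsilon_i$ are i.i.d., independent of the inputs, with mean zero and variance $\st^2$.

We consider a network with $L\ge2$ hidden ReLU layers, no biases, and the usual variance-preserving initialization. Its NNGP kernel $\Sigma_L$ and NTK $\Theta_L$ are functions of $u=\langle x,x'\rangle$. With $\kappa(u)=\frac1\pi\big(\sqrt{1-u^2}+(\pi-\arccos u)u\big)$, they are given by
\begin{equation}\label{eq:rec}
\Sigma_0=\Theta_0=u,\qquad \Sigma_{j+1}=\kappa(\Sigma_j),\qquad \Theta_{j+1}=\kappa'(\Sigma_j)\Theta_j+\Sigma_{j+1}.
\end{equation}
We write $k(x,x')$ for $k(\langle x,x'\rangle)$. For a kernel $k$ with matrix $K_n=(k(x_i,x_j))_{i,j}$, the predictor is
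\[
\bar m(x)=k(\x,x)^T(K_n+\sm^2I)^{-1}\mathbf y .
\]
When $\sm=0$ it interpolates the labels. It does not change if $k$ and $\sm^2$ are multiplied by the same number. Except in Theorem~\ref{thm:bayes}, we therefore use the normalized kernels
\[
k_L=4\Theta_L\quad(q=1)\qquad\text{and}\qquad k_L=\frac{L^3}{9\pi^2}\Sigma_L\quad(q=2).
\]
The index $q$ lets us treat the two cases together.

\begin{definition}[Error measures]
The excess mean squared error is $M(D_n)=\|\bar m-f\|_{L^2(\rho)}^2$. For Gaussian noise and a Gaussian process prior, the Bayesian generalization error $G(D_n)$ is the Kullback--Leibler divergence $\mathrm{KL}(\mathcal N(f(x),\st^2)\,\|\,p(\cdot\mid x,D_n))$, averaged over $x\sim\rho$, where $p$ is the predictive density. The normalized stochastic complexity $F^0(D_n)$ is the logarithm of the true likelihood divided by the marginal likelihood.
\end{definition}

These are the quantities studied by \citet{jin}. The symbol $\E$ averages over inputs and noise. We write $a\asymp b$ if $a/b$ lies between positive constants, $a\sim b$ if $a/b\to1$, and $a\ll b$ if $a/b\to0$. Constants $c,C>0$ never depend on $n$ or $L$.

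\section{Asymptotic analysis at growing depth}

\begin{assumption}[Intrinsic dimension]\label{as:dim}
There is $d_*>1$ such that $\rho(B(x,r))\asymp r^{d_*}$ for all $x$ in the support of $\rho$ and $0<r\le1$.
\end{assumption}

This covers densities bounded above and below on the sphere or on a compact submanifold, as well as regular fractals. It also covers a bias in the first layer, which amounts to replacing $x$ by $(x,1)/\sqrt2$. We make no assumption on eigenfunctions. The next condition is used only for explicit power laws.

\begin{assumption}[Power-law target]\label{as:target}
The measure $\rho$ is uniform on $\Sp$, $d\ge3$, and for some $0<s<d-1$ the projections $f_j$ of $f$ on spherical harmonics of degree $j$ satisfy $\sum_{j\ge\ell}\|f_j\|^2\asymp\ell^{-2s}$ for $\ell\ge1$.
\end{assumption}

With the harmonics listed by degree, coefficients of order $p^{-\beta}$ correspond to $2\beta-1=2s/d$.

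\subsection{Asymptotics of the spectrum}

Let $\nu_{L,\ell}$ be the eigenvalue of $k_L$ on harmonics of degree $\ell$, for the uniform probability measure. Put
\[
\tau_0=k_L(1)-k_L(0),\qquad c_d=3\cdot2^{d-2}\,\Gamma\big(\tfrac{d-1}2\big)\Gamma\big(\tfrac{d+1}2\big).
\]

\begin{theorem}[Spectrum at every depth]\label{thm:spec}
Uniformly in $L\ge2$ and $\ell\ge1$,
\begin{equation}\label{eq:spec}
\nu_{L,\ell}\asymp\ell^{1-d}(1+\ell/L)^{-2q},
\end{equation}
and $\nu_{L,\ell}\sim c_d\ell^{1-d}$ when $1\ll\ell\ll L$. As $L\to\infty$, we have $\tau_0\sim3L$ for $q=1$ and $\tau_0\sim L/2$ for $q=2$. In both cases $k_L(u)-k_L(0)$ converges on $(-1,1)$ to the same function $k_\infty$, and $k_\infty(\cos\theta)\sim3\pi/\theta$ as $\theta\to0$.
\end{theorem}

The proof is in Appendix~\ref{app:spec}. Apart from an additive constant, a deep kernel thus resembles $3\pi/|x-x'|$, cut off at distance $1/L$. Its eigenvalues decay with exponent $\alpha=1-1/d$ up to index $p\asymp L^d$. Only beyond that index does the fixed-depth exponent appear.

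\subsection{Asymptotics of the excess mean squared error}

Let $T$ be the integral operator of $k_L$ on $L^2(\rho)$, with eigenvalues $\lambda_p$. Define
\begin{equation}\label{eq:BV}
\tau=\sm^2+\tau_0,\qquad \cB=\big\|(I+\tfrac n\tau T)^{-1}f\big\|^2,\qquad \cV=\frac1n\sum_p\Big(\frac{n\lambda_p}{\tau+n\lambda_p}\Big)^2 .
\end{equation}
The expression $\cB+\st^2\cV$ is the one in \citet[Theorem 12]{jin}, with $\tau$ in place of $\sm^2$. Its accuracy is measured by
\[
\eta=\frac{\tau_0}{\tau}\min\Big\{1,\frac{n^{1/d_*}}L\Big\}+\frac1n .
\]

\begin{theorem}[Exact learning curve]\label{thm:exact}
Let Assumption~\ref{as:dim} hold. If $q=2$ and $\sm^2<\tau_0$, assume also $d_*>3$. There are $c,C,\eta_0>0$, depending only on $d$ and $\rho$, such that whenever $\eta\le\eta_0$,
\[
\big|\E M(D_n)-(\cB+\st^2\cV)\big|\le C\eta^{c}\,(\cB+\st^2\cV)
\]
for all $f\in L^2(\rho)$ and all $\st\ge0$.
\end{theorem}

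The full proof is in Appendix~\ref{app:mse}.

\begin{proof}[Proof sketch]
The usual route to an implicit ridge is to show that the high-frequency part of $K_n$ is close to a multiple of the identity in operator norm. This fails for $L\ll n^{2/d_*}$, because some pairs of inputs are then much closer than $1/L$. We argue differently.
\begin{itemize}[leftmargin=*]
\item \textbf{Separation step:} We bound $K_n$ below by a diagonal matrix that depends on each input's distance to its nearest neighbor (Lemma~\ref{lem:sep}). A close pair then affects only two coordinates.
\item \textbf{Inversion step:} We show that $(K_n+\sm^2I)^{-1}$ acts on a sampled function like $(\tau+nT)^{-1}$, in the corresponding weighted norm (Lemma~\ref{lem:inv}). This is a version of the equivalent kernel approximation \citep{silverman}, and it needs only second moments.
\item \textbf{Exchange step:} The test error is read off from one row of the inverse kernel matrix on $n+1$ points. Exchanging the test point with a training point removes the weights.\qedhere
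\end{itemize}
\end{proof}

Our main consequence concerns networks trained to zero loss.

\begin{theorem}[Consistency and optimality of interpolation]\label{thm:window}
Let Assumption~\ref{as:dim} hold. Consider the NTK at depth $L=L(n)$, with $\sm=0$ and $\st>0$ fixed.
\begin{enumerate}[label=(\roman*)]
\item For every nonconstant $f\in L^2(\rho)$,
\[
\E M(D_n)\to0\qquad\text{if and only if}\qquad n^{1/d_*}\ll L\ll n .
\]
\item Suppose $d_*>2$ and $f$ is the restriction of a function in the H\"older space $C^s(\mathbb R^{d+1})$, $0<s<(d_*-1)/2$. If $L\asymp n^{\frac{2s+1}{2s+d_*}}$, then $\E M(D_n)\le Cn^{-\frac{2s}{2s+d_*}}$, uniformly over H\"older balls.
\end{enumerate}
\end{theorem}

The rate in (ii) is the classical minimax rate in dimension $d_*$ \citep{stone}. On the sphere we obtain the constants and twice the range of smoothness.

\begin{theorem}[Power law in depth and sample size]\label{thm:power}
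Let Assumption~\ref{as:target} hold, with $d\ge4$ if $q=2$. Put $R=(c_dn/\tau)^{1/(d-1)}$ and suppose that $1\ll R\ll\min\{L,n^{1/d}\}$. Then $\E M(D_n)\asymp R^{-2s}+\st^2R^d/n$. If moreover $\sum_{j\ge\ell}\|f_j\|^2\sim A\ell^{-2s}$, then with $\gamma=2s/(d-1)$,
\begin{equation}\label{eq:power}
\E M(D_n)\sim A\,\Gamma(1+\gamma)\Gamma(2-\gamma)\,R^{-2s}+\frac{2\pi\st^2}{(d-1)!\,(d-1)^2\sin\frac{\pi}{d-1}}\cdot\frac{R^d}{n}.
\end{equation}
For $\sm=0$, the condition on $R$ is equivalent to $n^{1/d}\ll L\ll n$.
\end{theorem}

\begin{remark}[Depth as noise variance]
Take $\sm=0$ and $L\asymp n^t$. Theorem~\ref{thm:power} then gives exactly the rate \eqref{eq:jin} with $\alpha=1-1/d$, in the range $1-\alpha<t<1$. No fixed bounded kernel has this exponent, since its eigenvalues are summable. The choice $t=\frac{2s+1}{2s+d}$ gives the minimax rate $n^{-2s/(2s+d)}$ for every $0<s<d-1$. Also, by \eqref{eq:power}, the NNGP interpolant at depth $6L$ and the NTK interpolant at depth $L$ have asymptotically equal errors.
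\end{remark}

\begin{remark}[Random initialization]
If the initial output $f^{\rm init}\sim\mathcal{GP}(0,\Sigma_L)$ is not removed, the trained infinitely wide network is $f^{\rm init}$ plus the interpolant of $\mathbf y-f^{\rm init}(\x)$ \citep{lee19}. Theorem~\ref{thm:exact} applies to the target $f-f^{\rm init}$. Now $f^{\rm init}$ is a random constant plus an independent process of variance $O(L^{-2})$, so \eqref{eq:Kfun} below gives $\E\cB(f^{\rm init})=O(n^{-1}+L^{-2})$. This is negligible in Theorem~\ref{thm:window}, and in Theorem~\ref{thm:power} for NTK interpolation with fixed $\st>0$.
\end{remark}

\begin{remark}[Finite width]
Let the labels be bounded. By \citet[Theorem 3.2]{arora}, a network with a small output multiplier, trained to convergence by gradient flow, agrees with the NTK interpolant at a given test point to within $\varepsilon$ with probability $1-\delta$. The required width is polynomial in $n$, $L$, $1/\lambda_{\min}(K_n)$, $1/\varepsilon$ and $\log(1/\delta)$. Lemma~\ref{lem:sep} gives $\lambda_{\min}(K_n)\ge cn^{-3}$ with probability $1-O(1/n)$. Our upper bounds therefore hold, up to $O(1/n)$, for networks of polynomial size whose outputs are clipped to the label range.
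\end{remark}

\subsection{Asymptotics of the Bayesian generalization error and the stochastic complexity}

\begin{theorem}[Bayesian learning curve]\label{thm:bayes}
Let Assumption~\ref{as:target} hold. Consider the prior $\mathcal{GP}(0,\Sigma_L)$ and Gaussian noise with $\sm=\st=\sigma>0$ fixed. Put
\[
R=\min\big\{(nL)^{\frac1{d+3}},\ (n/L^3)^{\frac1{d-1}}\big\}.
\]
There is $L_0$ such that, uniformly in $L_0\le L\le n^{1/3}$,
\[
\E G(D_n)=\frac{1+O(1/L)}{2\sigma^2}\,\E M(D_n)\asymp R^{-2s}+\frac{R^d}{n}.
\]
If also $s<(d-1)/2$ and $n\ge2L^3$, then $\E F^0(D_n)\asymp nR^{-2s}+R^d$. Along any sequence with $n\to\infty$ and $L\ge cn^{1/3}$, the error $\E G(D_n)$ stays bounded away from zero.
\end{theorem}

The proof is in Appendix~\ref{app:bayes}. The highest frequency learned, $R$, increases with depth until $L\asymp n^{1/(d+2)}$ and then decreases. Some depth gives the minimax rate for each $1\le s<d-1$, and none does for $s<1$. For $s<(d-1)/2$, a depth that minimizes the expected stochastic complexity in the stated range also minimizes the generalization error up to a constant factor.

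\section{Examples}

Let $\rho$ be uniform on $\Sp$, $d\ge4$, and let $x_{(1)}$ be the first coordinate of $x$. The harmonic expansions in \citet{bach} show that the step function, the ReLU and the squared ReLU of $x_{(1)}$ satisfy Assumption~\ref{as:target} with $s=1/2$, $3/2$ and $5/2$. Table~\ref{tab} lists the rates given by the theorems. For all three targets, the error of the NTK interpolant at any fixed depth is bounded away from zero.

\begin{table}[h]
\centering\small
\begin{tabular}{c|c|cc|ccc}
&&\multicolumn{2}{c|}{NTK interpolation}&\multicolumn{3}{c}{NNGP posterior}\\
target&$s$&best depth&error&error at fixed depth&a best depth&error\\\hline
$1\{x_{(1)}>0\}$&$1/2$&$n^{2/(d+1)}$&$n^{-1/(d+1)}$&$n^{-1/(d+3)}$&$n^{1/(d+2)}$&$n^{-1/(d+2)}$\\
$\max\{0,x_{(1)}\}$&$3/2$&$n^{4/(d+3)}$&$n^{-3/(d+3)}$&$n^{-3/(d+3)}$&$1$&$n^{-3/(d+3)}$\\
$\max\{0,x_{(1)}\}^2$&$5/2$&$n^{6/(d+5)}$&$n^{-5/(d+5)}$&$n^{-3/(d+3)}$&$n^{2/(d+5)}$&$n^{-5/(d+5)}$
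\end{tabular}
\caption{Orders of magnitude of optimal depths and errors at constant label noise.}\label{tab}
\end{table}

\section{Conclusion}

Depth changes how infinitely wide ReLU networks learn once it grows with the sample size. It creates a new power-law range in the spectrum and supplies a ridge proportional to $L$. Interpolation of noisy labels is inconsistent up to depth $n^{1/d_*}$, consistent between $n^{1/d_*}$ and $n$, and inconsistent again beyond that. Our results concern the kernel regime, with normalized inputs and no biases after the first layer. They leave open the exact error at $L\asymp n^{1/d_*}$, the case $d_*\le1$, and networks whose width is comparable to their depth.

\appendix
\section*{Appendix}

\section{Proofs related to the spectrum}\label{app:spec}

The functions $\kappa$ and $\kappa'(u)=\frac12+\frac1\pi\arcsin u$ have nonnegative Taylor coefficients. Hence $k_L(u)=\sum_{j\ge0}b_ju^j$ on $[-1,1]$, with $b_j\ge0$. We pass from this series to the eigenvalues, as \citet{azevedo} and \citet{murray} do for fixed kernels. The first step is to make the angle asymptotics of \citet{hayou19} uniform in the initial angle.

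\begin{lemma}\label{lem:profile}
Write $u=\cos\theta$ and $z=3\pi/\theta$. The following hold for both kernels and all $L\ge2$, where $k_L^{(q)}$ is the $q$-th derivative.
\begin{enumerate}[label=(\alph*)]
\item $k_L^{(q)}(u)\asymp z^{2q+1}(1+z/L)^{-2q}$ for $u\in[\frac12,1)$.
\item $|k_L'(-u)|+|k_L^{(q)}(-u)|\le Cz$ for $u\in[0,1)$. There is a constant $z_*$ such that $|k_L^{(q)}(-u)|\le\frac23k_L^{(q)}(u)$ for $z\ge z_*$.
\item For fixed $u\in[0,1)$, $k_L'(u)$ converges as $L\to\infty$. The limit is the same for both kernels and equals $3\pi\theta^{-3}e^{O(\theta)}$. If $1\ll z\ll L$, then $k_L'(u)\sim3\pi\theta^{-3}$.
\item $\tau_0\sim3L$ for $q=1$ and $\tau_0\sim L/2$ for $q=2$. Moreover $\tau_0\asymp L$, $k_L(0)\ge cL$, and $k_L(1)-k_L(x,x')\le CL\min\{1,L|x-x'|\}^q$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u\in(-1,1)$ put $z_j=3\pi/\arccos\Sigma_j(u)$. We have
\[
\kappa(\cos\theta)=\cos\theta+\frac{\sin\theta-\theta\cos\theta}{\pi},\qquad\kappa'(\cos\theta)=1-\frac\theta\pi,\qquad\kappa''(\cos\theta)=\frac1{\pi\sin\theta}.
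\]
One layer strictly decreases an angle $\theta\in(0,\pi]$ and maps it to $\theta-\theta^2/(3\pi)+O(\theta^3)$. Thus $z_{j+1}-z_j=1+O(1/z_j)$, and by continuity $z_{j+1}-z_j\asymp1$. It follows that $z_j\asymp z+j$ and $z_j=z+j+O(\log(2+j))$. Since $\kappa\ge0$, we have $z_j\ge6$ for $j\ge1$.

Let $p_{j,L}=\prod_{i=j}^{L-1}\kappa'(\Sigma_i)=\prod_{i=j}^{L-1}(1-3/z_i)$. For $z_i\ge6$ we have $1-3/z_i=(z_i/z_{i+1})^3e^{O(z_i^{-2})}$, so
\begin{equation}\label{eq:prod}
p_{j,L}=(z_j/z_L)^3e^{O(1/z_j)}\qquad\text{if }z_j\ge6 .
\end{equation}
The same estimate shows that $z_L^3p_{0,L}$ converges for fixed $u\ge0$. From \eqref{eq:rec} we get $\Sigma_L'=p_{0,L}$, $\Theta_j=\sum_{i\le j}\Sigma_ip_{i,j}$, and
\begin{equation}\label{eq:deriv}
\Sigma_L''=\sum_{j<L}\kappa''(\Sigma_j)\,p_{0,j}^2\,p_{j+1,L},\qquad
\Theta_L'=(L+1)p_{0,L}+\sum_{j<L}\kappa''(\Sigma_j)\,\Theta_j\,p_{0,j}\,p_{j+1,L}.
\end{equation}
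Always $|\Theta_j|\le j+1$. For $u\ge\frac12$, the terms with $i\ge j/2$ give $\Theta_j\asymp j+1$. If $j/z\to\infty$, then \eqref{eq:prod} gives $\Theta_j\sim\sum_{i\le j}(i/j)^3\sim j/4$.

(a) Here $\kappa''(\Sigma_j)\asymp z_j$, and therefore
\[
\Sigma_L''\asymp\frac{z^6}{z_L^3}\sum_{j<L}z_j^{-2}\asymp\frac{z^5L}{(z+L)^4},\qquad
\Theta_L'\asymp\frac{z^3}{z_L^3}\sum_{j<L}(j+1)z_j\asymp\frac{z^3L^2}{(z+L)^2}.
\]

(b) At the argument $-u\le0$, \eqref{eq:prod} gives $p_{0,j}\le C(j+1)^{-3}$ and $p_{j+1,L}\le C(j+1)^3L^{-3}$. Also $\kappa''(\Sigma_j)\le Cj$ for $j\ge1$, and $\kappa''(\Sigma_0)=\kappa''(u)\le Cz$. Inserting these bounds in \eqref{eq:deriv} and in $\Sigma_L'=p_{0,L}$ proves the first claim.

By (a), $k_L^{(q)}(u)\ge cz\min\{z,L\}^{2q}$. This proves the second claim when $z$ and $L$ both exceed a constant. For each of the finitely many remaining $L$, let $u\to1$ in \eqref{eq:deriv}. Then $\Sigma_L''(u)\sim L\kappa''(u)$ and $\Theta_L'(u)\sim\frac{L(L+1)}2\kappa''(u)$. At $-u$, both are at most $\kappa''(u)+O(1)$ in absolute value. Since $L\ge2$, the claim follows.

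(c) If $u\ge0$ and $L/z\to\infty$, then
\[
\frac{\Theta_L'}{\Sigma_L'}=L+1+\sum_{j<L}\frac{\kappa''(\Sigma_j)}{\kappa'(\Sigma_j)}\Theta_j\sim\sum_{j<L}\frac{j}{3\pi^2}\cdot\frac j4\sim\frac{L^3}{36\pi^2}.
\]
So for both kernels $k_L'(u)\sim z_L^3p_{0,L}/(9\pi^2)=3\pi\theta^{-3}e^{O(\theta)}$.

(d) We have $\Theta_L(1)=L+1$, $\Theta_L(0)\sim L/4$, $\Sigma_L(1)=1$ and $1-\Sigma_L(0)\sim9\pi^2/(2L^2)$. As $\tau_0$ and $k_L(0)$ are positive for each $L$, this proves all claims but the last. The increment is always at most $2\tau_0$. For $|x-x'|\le1/L$, integrate $k_L'\le CL^2/\theta$ if $q=1$, and $\Sigma_L'\le1$ if $q=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
We have $\nu_{L,\ell}=\sum_jb_j\Lambda_{j,\ell}$, where $\Lambda_{j,\ell}$ is the eigenvalue of the kernel $u^j$. By the Funk--Hecke formula \citep{azevedo}, it vanishes unless $j\ge\ell$ and $j\equiv\ell\pmod2$, and in that case
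\[
\Lambda_{j,\ell}=2^{-j}\binom{j}{(j+\ell)/2}\,\frac{\Gamma(\frac{d+1}2)\,\Gamma(\frac{j+\ell}2+1)}{\Gamma(\frac{j+\ell+d+1}2)} .
\]
For such $j$ and $\ell\ge1$, the standard binomial estimates give $\Lambda_{j,\ell}\le Cj^{-d/2}e^{-c\ell^2/j}$, and $\Lambda_{j,\ell}\ge cj^{-d/2}$ if $j\ge\ell^2$. If $\ell\to\infty$ with $j\asymp\ell^2$, they give
\begin{equation}\label{eq:lclt}
\Lambda_{j,\ell}\sim A_d\,j^{-d/2}e^{-\ell^2/(2j)},\qquad A_d=2^{d/2}\,\Gamma(\tfrac{d+1}2)/\sqrt\pi .
\end{equation}

\emph{Upper bound.} Put $g(J)=J^{q+1/2}(1+\sqrt J/L)^{-2q}$ and $\tilde b_j=j(j-1)\cdots(j-q+1)b_j$. At $u=e^{-1/J}$ we have $z\asymp\sqrt J$. Lemma~\ref{lem:profile}(a) and monotonicity give $\sum_{j\le J}\tilde b_j\le Cg(J)$ for $J\ge1$. Also $b_1=k_L'(0)\le C$. Hence
\begin{equation}\label{eq:block}
\sum_{J/2<j\le J}b_j\le C\sqrt J\,(1+\sqrt J/L)^{-2q}\qquad(J\ge1).
\end{equation}
Multiplying by $J^{-d/2}e^{-c\ell^2/J}$ and summing over dyadic $J$ proves the upper bound in \eqref{eq:spec}.

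\emph{Lower bound.} By Lemma~\ref{lem:profile}(a,b), for $J$ larger than a constant and $u=e^{-1/J}$,
\[
\sum_{j\equiv\ell}\tilde b_ju^{j-q}=\tfrac12\big(k_L^{(q)}(u)+(-1)^{\ell-q}k_L^{(q)}(-u)\big)\ge cg(J).
\]
The function $g(J)/\sqrt J$ increases and $g(J)/J^{q+1/2}$ decreases. For $B\ge1$, the terms $j<J/B$ therefore contribute at most $CB^{-1/2}g(J)$. The terms $j>BJ$ contribute at most $Cg(J)\sum_{i\ge0}e^{-2^iB}(2^iB)^{q+1/2}$. For a large constant $B$, the sum of $\tilde b_j$ over $j\in[J/B,BJ]$ with $j\equiv\ell$ is thus at least $cg(J)$. Take $J=B'\ell^2$ with a large constant $B'\ge B$. Then $\nu_{L,\ell}\ge c\ell^{-d-2q}g(\ell^2)$, which is the lower bound in \eqref{eq:spec}.

\emph{The constant.} Let $1\ll\ell\ll L$ and $\mathsf m_\ell=\ell^{-3}\sum_{j\equiv\ell}jb_j\,\delta_{j/\ell^2}$. By Lemma~\ref{lem:profile}(b,c), the Laplace transform of $\mathsf m_\ell$ at $r>0$ tends to $\frac{3\pi}2(2r)^{-3/2}$. By the continuity theorem, $\mathsf m_\ell$ converges vaguely to $3\sqrt\pi\,2^{-3/2}\sqrt t\,dt$. By \eqref{eq:block}, the contribution to $\ell^{d-1}\nu_{L,\ell}$ from $j/\ell^2\notin[1/B,B]$ is uniformly small for large $B$. With \eqref{eq:lclt} we obtain
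\[
\ell^{d-1}\nu_{L,\ell}\to3\sqrt\pi\,2^{-3/2}A_d\int_0^\infty t^{-(d+1)/2}e^{-1/(2t)}dt=c_d .
\]

Finally, the series $k_L'$ have nonnegative coefficients and converge on $[0,1)$. By Vitali's theorem they converge locally uniformly in the unit disc. Integration and Lemma~\ref{lem:profile}(c,d) give the remaining assertions.
\end{proof}

\section{Helper lemmas}

Let $\cH$ be the reproducing kernel Hilbert space of $k_L$ on $\Sp$. Its norm is given by $\|h\|_\cH^2=\sum_\ell\|h_\ell\|^2/\nu_{L,\ell}$, with the uniform measure on the right. Note that $\nu_{L,0}\ge k_L(0)\ge cL$. Put $m=2q-1$. For distinct points $x_i$ let
\[
t_i=\min\big\{1,\ L\min_{j\ne i}|x_i-x_j|\big\}.
\]
The next lemma is a depth-uniform form of the bump function argument of \citet{rakhlin} and \citet{buchholz}.

\begin{lemma}\label{lem:sep}
For every finite set of distinct points, $(k_L(x_i,x_j))_{i,j}\succeq cL\diag(t_i^m)$.
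\end{lemma}

\begin{proof}
Let $A=I-\Delta/L^2$, where $\Delta$ is the Laplacian on $\Sp$, and let $r=(d-1)/2+q$. By \eqref{eq:spec}, $\|h\|_\cH^2\le CL^{d-1}\langle h,A^rh\rangle$. Fix a smooth radial function $\varphi$, supported in the open unit ball and equal to one near the origin. The functions $\varphi_i(x)=\varphi(2L(x-x_i)/t_i)$ have disjoint supports, and $\|\varphi_i\|^2\asymp(t_i/L)^d$.

Let $U$ be the isometry that sends the $i$-th basis vector to $\varphi_i/\|\varphi_i\|$. For an integer $N\ge r$ the operator $A^N$ is local, so $U^*A^NU$ is diagonal, with entries at most $Ct_i^{-2N}$. The function $y^{r/N}$ is operator concave and operator monotone. Jensen's operator inequality, applied to bounded spectral truncations of $A^N$, gives
\[
U^*A^rU\preceq(U^*A^NU)^{r/N}\preceq C\diag(t_i^{-2r}).
\]
Hence $\sum_ia_i\varphi_i$ takes the value $a_i$ at $x_i$ and has squared $\cH$-norm at most $CL^{-1}\sum_ia_i^2t_i^{-m}$. So the kernel matrix is invertible. The quadratic form of its inverse is the least squared norm of an interpolant, which proves the claim.
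\end{proof}

From now on Assumption~\ref{as:dim} holds and $k=k_L$. The bound $\rho(B(x,r))\le Cr^{d_*}$ then holds for all $x\in\Sp$. Let $K=K_n+\sm^2I$ and $\psi(x)=K^{-1}k(\x,x)$. For an independent test point $x_0\sim\rho$,
\begin{equation}\label{eq:split}
\E M(D_n)=\E\big(f(x_0)-\psi(x_0)^Tf(\x)\big)^2+\st^2V,\qquad V=\E|\psi(x_0)|^2 .
\end{equation}

\begin{lemma}\label{lem:lower}
Suppose that either $\sm^2\le\tau_0$ and $L\ge n^{1/d_*}$, or $q=1$ and $\sm=0$. Then $V\ge c\min\{1,nL^{-d_*}\}$.
\end{lemma}

\begin{proof}
Let $h=c_1\min\{1/L,n^{-1/d_*}\}$, with $c_1\le1$ so small that $n\rho(B(x,h))\le\frac12$ for all $x$. Consider the event that no other training input lies within $h$ of $x_i$ and that $|x_0-x_i|\le c_2h$. Its probability is at least $c(c_2h)^{d_*}$.

Let $\bar k$ be the covariance of $\mathcal{GP}(0,k)$ conditioned on observations, with noise variance $\sm^2$, at the training inputs other than $x_i$. Updating on the last observation shows that
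\[
\psi_i(x_0)=\frac{\bar k(x_0,x_i)}{\bar k(x_i,x_i)+\sm^2}.
\]
Noise only increases conditional variances. On our event, Lemma~\ref{lem:sep} therefore gives $\bar k(x_i,x_i)\ge cL(Lh)^m$. By Cauchy--Schwarz and Lemma~\ref{lem:profile}(d),
\[
|\bar k(x_0,x_i)-\bar k(x_i,x_i)|^2\le\bar k(x_i,x_i)\cdot CL(c_2Lh)^q .
\]
Under the hypotheses, either $Lh=c_1$ or $m=q=1$. In both cases a small constant $c_2$ ensures $\bar k(x_0,x_i)\ge\frac12\bar k(x_i,x_i)$, and we have $\sm^2\le C\bar k(x_i,x_i)$. So $\psi_i(x_0)\ge c$ on the event. Summing over $i$ gives $V\ge cnh^{d_*}$.
\end{proof}

\paragraph{Splitting the kernel}
Write $k=b_0+w$ and $w=w_1+w_2$, where $w_1=\sum_{1\le j\le J}b_ju^j$. All these kernels are positive semidefinite, and $|w_2|\le w(1)=\tau_0$. Since $|\langle x,x'\rangle|\le\exp(-\frac12\min_\pm|x\pm x'|^2)$, Assumption~\ref{as:dim} gives
\begin{equation}\label{eq:mom}
\sup_x\int|\langle x,x'\rangle|^j\,d\rho(x')\le Cj^{-d_*/2}.
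\end{equation}
By \eqref{eq:block} and $d_*>1$, for $J\ge1$,
\begin{equation}\label{eq:w}
w_1(1)\le C\sqrt J,\qquad\sup_x\int|w_2(x,\cdot)|\,d\rho\le CJ^{(1-d_*)/2},\qquad\sup_x\int|w(x,\cdot)|\,d\rho\le C .
\end{equation}
For the rest of this appendix, assume the hypotheses of Theorem~\ref{thm:exact} and $\eta<\frac12$. Choose $J=n^{2/d_*}$ if $L>n^{1/d_*}$, and $w_1=w$, $w_2=0$ otherwise. Since $\tau_0\asymp L$,
\begin{equation}\label{eq:H1}
w_1(1)\le C\eta\tau,\qquad\sup_x\int|w(x,\cdot)|\,d\rho\le C\eta\tau,\qquad n\sup_x\int w_2(x,\cdot)^2d\rho\le C\eta\tau^2 .
\end{equation}

\paragraph{Weights}
If $\sm^2\ge\tau_0$, set $\omega_i=1$ and $\chi=0$. Otherwise $\eta<\frac12$ forces $L>n^{1/d_*}$, and we set
\[
\omega_i=\frac{\tau}{\sm^2+\tau_0t_i^m},\qquad\chi(x,x')=(L|x-x'|)^{-m}\,1\{L|x-x'|<1\}.
\]
The weights can only increase when a point is added. Using $d_*>m$ in the second case, we have
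\begin{equation}\label{eq:H2}
1\le\omega_i\le1+\sum_{j\ne i}\chi(x_i,x_j),\qquad n\sup_x\int\chi(x,\cdot)\,d\rho\le C\eta .
\end{equation}
For any set of at least two distinct points, the matrices $K$ and $P=K^{-1}$ satisfy
\begin{equation}\label{eq:H3}
K\succeq c\tau\diag(1/\omega_i),\qquad P\preceq\frac C\tau\diag(\omega_i),\qquad(\tau P_{ii})^{-2}\le\frac C{\omega_i}.
\end{equation}
The first two bounds follow from Lemma~\ref{lem:sep}. For the third, $1/P_{ii}$ is the variance of the $i$-th coordinate of $\mathcal N(0,K)$ given the others. It is at most the variance of the difference between this coordinate and that of the nearest neighbor. Thus $1/P_{ii}\le2\sm^2+C\tau_0t_i^q$, and $P_{ii}^{-2}\le C\tau(\sm^2+\tau_0t_i^m)$.

Write $|a|_P^2=a^TPa$ and $K'=K-b_0\one\one^T$. The matrix $K$ dominates both $K'\succeq0$ and the kernel matrix of $w_1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:dual}
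|K'\one|_P^2\le\one^TK'\one,\qquad|h(\x)|_P\le\|h\|_{\cH_1},
\end{equation}
where $\cH_1$ is the reproducing kernel Hilbert space of $w_1$.

\begin{lemma}\label{lem:inv}
Take a sample $\x$ of size $n'\in\{n,n+1\}$ and $g\in L^2(\rho)$. The vector $\xi=P\,(\tau g+nTg)(\x)-g(\x)$ satisfies
\[
\E\sum_i\xi_i^2/\omega_i\le C\eta n\|g\|^2 .
\]
\end{lemma}

\begin{proof}
We use repeatedly that, for i.i.d.\ elements $Y_1,\dots,Y_j$ of a Hilbert space,
\begin{equation}\label{eq:iid}
\E\Big\|n\E Y_1-\sum_{i\le j}Y_i\Big\|^2\le Cn\,\E\|Y_1\|^2\qquad\text{if }|n-j|\le2 .
\end{equation}
Let $g_i=g(x_i)$, $v=n\int g\,d\rho-\sum_ig_i$ and $a=g(\x)+\frac v{n'}\one$. Then $\one^Ta=n\int g\,d\rho$, so the constant $b_0$ cancels in the residual
\[
e=(\tau g+nTg)(\x)-Ka=h(\x)+w_1(1)g(\x)+\zeta-\tfrac v{n'}K'\one .
\]
Here, with $T_1,T_2$ the integral operators of $w_1,w_2$,
\[
h=nT_1g-\sum_jg_jw_1(\cdot,x_j),\qquad\zeta_i=nT_2g(x_i)-\sum_{j\ne i}w_2(x_i,x_j)g_j .
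\]
We show that each of the four terms has expected squared $P$-norm at most $C\eta\tau n\|g\|^2$.

For the first term, \eqref{eq:dual} and \eqref{eq:iid} give $\E|h(\x)|_P^2\le Cnw_1(1)\|g\|^2$, and \eqref{eq:H1} applies. For the second, use \eqref{eq:H1}, \eqref{eq:H3} and $\E[\omega_i\mid x_i]\le C$.

For the third, put $H(x)=\int w_2(x,\cdot)^2g^2\,d\rho$. By \eqref{eq:H1}, $n\int H\,d\rho\le C\eta\tau^2\|g\|^2$. By \eqref{eq:iid}, $\E[\zeta_i^2\mid x_i]\le CnH(x_i)$. The same bound holds for $\zeta_i+w_2(x_i,x_j)g_j$, which is independent of $x_j$ given $x_i$. Thus \eqref{eq:H2} gives
\[
\E[\omega_i\zeta_i^2]\le Cn\int H\,d\rho+2\tau^2\sum_{j\ne i}\E[\chi(x_i,x_j)g_j^2]\le C\eta\tau^2\|g\|^2 .
\]
Now sum over $i$ and use \eqref{eq:H3}.

For the fourth, $\one^TK'\one\le n'\tau+\sum_{i\ne j}|w(x_i,x_j)|$ and $\E v^2\le Cn\|g\|^2$. The variable $v+g_i+g_j$ is independent of $(x_i,x_j)$. So \eqref{eq:iid} and \eqref{eq:H1} give $\E[v^2|w(x_i,x_j)|]\le C\eta\tau n\|g\|^2$. The required bound follows from \eqref{eq:dual} and $\eta\ge1/n$.

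Finally, $\xi=Pe+\frac v{n'}\one$. By \eqref{eq:H3}, $c\tau\sum_i(Pe)_i^2/\omega_i\le|e|_P^2$. Also $\E v^2/n'\le C\|g\|^2\le C\eta n\|g\|^2$.
\end{proof}

\begin{lemma}\label{lem:diag}
For $x\in\Sp$ let $S(x)=k(1)+\sm^2-k(\x,x)^TK^{-1}k(\x,x)$, with a sample of size $n$. Then $\E(S(x)/\tau-1)^2\le C\eta$.
\end{lemma}

\begin{proof}
The number $S(x)$ is the minimum over $a$ of $Q(a)=k(1)+\sm^2-2a^Tk(\x,x)+a^TKa$. At $a=\one/n$,
\[
Q(a)=\tau-\frac2n\sum_iw(x,x_i)+\frac{\one^TK'\one}{n^2}.
\]
Hence $0\le S(x)\le Q(a)\le4\tau$, and $\E|Q(a)-\tau|\le C\eta\tau$ by \eqref{eq:H1}. By \eqref{eq:H3} and \eqref{eq:dual},
\[
Q(a)-S(x)=\big|w(\x,x)-K'\one/n\big|_P^2\le3w_1(1)+\frac C\tau\sum_i\omega_iw_2(x,x_i)^2+\frac{3\,\one^TK'\one}{n^2}.
\]
The right side has expectation at most $C\eta\tau$. So $\E|S(x)/\tau-1|\le C\eta$, and $|S(x)/\tau-1|\le3$ completes the proof.
\end{proof}

\section{Proof of the main results}

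\subsection{Proofs related to the excess mean squared error}\label{app:mse}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
A superscript $+$ refers to the sample $\x^+=(x_0,x_1,\dots,x_n)$. Block inversion gives
\begin{equation}\label{eq:loo}
1/P^+_{00}=S(x_0),\qquad\psi_i(x_0)=-P^+_{0i}/P^+_{00}.
\end{equation}
We treat the two terms of \eqref{eq:split} separately.

\emph{Bias.} Let $g=(\tau+nT)^{-1}f$, so that $\cB=\tau^2\|g\|^2$. With $\xi$ as in Lemma~\ref{lem:inv} for the sample $\x^+$,
\[
f(x_0)-\psi(x_0)^Tf(\x)=S(x_0)\big(P^+f(\x^+)\big)_0=S(x_0)\big(g(x_0)+\xi_0\big).
\]
By \eqref{eq:H3}, $S(x_0)^2\le C\tau^2/\omega_0^+$. Exchangeability and Lemma~\ref{lem:inv} then give $\E[S(x_0)^2\xi_0^2]\le C\eta\cB$. Conditioning on $x_0$, Lemma~\ref{lem:diag} gives $\E[(S(x_0)-\tau)^2g(x_0)^2]\le C\eta\cB$. By the triangle inequality, the first term of \eqref{eq:split} is $(1+O(\sqrt\eta))\cB$.

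\emph{Variance.} Let $g_x=(\tau+nT)^{-1}k(\cdot,x)$. Then $n\int\|g_x\|^2d\rho(x)=\cV$. Applying Lemma~\ref{lem:inv} to $g_x$ and integrating over $x$, we get
\[
\E\sum_i\big(\psi_i(x_0)-g_{x_0}(x_i)\big)^2/\omega_i\le C\eta\cV .
\]
Take $\eta_0\le\frac14$ and $B=\eta^{-1/2}$. Split $V=V_1+V_2$ according to whether $\omega_i\le B$ or $\omega_i>B$. By \eqref{eq:H2}, $\mathbb P(\omega_i>B\mid x_i)\le C\eta$. Hence $\E\sum_{i:\,\omega_i\le B}g_{x_0}(x_i)^2=(1+O(\eta))\cV$. The last display and the triangle inequality now give $V_1=(1+O(\eta^{1/4}))\cV$.

If $\sm^2\ge\tau_0$, then $V_2=0$. Otherwise we use \eqref{eq:loo} and $\omega_i\le\omega_i^+$, and exchange $x_0$ with $x_i$:
\[
V_2\le\E\sum_{i\ge1}1\{\omega_i^+>B\}\Big(\frac{P^+_{0i}}{P^+_{00}}\Big)^2=\E\,1\{\omega_0^+>B\}\sum_{i\ge1}\Big(\frac{P^+_{0i}}{P^+_{ii}}\Big)^2 .
\]
The three bounds in \eqref{eq:H3} give
\[
\sum_i\Big(\frac{P^+_{0i}}{P^+_{ii}}\Big)^2\le C\tau^2\sum_i\frac{(P^+_{0i})^2}{\omega_i^+}\le C\tau(P^+K^+P^+)_{00}=C\tau P^+_{00}\le C\omega_0^+ .
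\]
When $\omega_0^+>B$ we have $\omega_0^+\le\max_j\chi(x_0,x_j)$. Therefore
\[
V_2\le Cn\,\E\big[\chi(x_0,x_1)1\{\chi(x_0,x_1)>B\}\big]\le CnL^{-d_*}B^{1-d_*/m}\le C\eta^{\frac{d_*-m}{2m}}\,V,
\]
where the last step is Lemma~\ref{lem:lower}. For small $\eta_0$ it follows that $V=(1+O(\eta^c))\cV$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
We begin with three bounds that hold for both kernels and every ridge. The variational formula for ridge regression gives
\begin{equation}\label{eq:Kfun}
\cB\le\big\langle f,(I+\tfrac n\tau T)^{-1}f\big\rangle=\inf_{h\in\cH}\Big\{\|f-h\|_{L^2(\rho)}^2+\frac\tau n\|h\|_\cH^2\Big\}.
\end{equation}
Next let $r=(I+\frac n\tau T)^{-1}f$. Then $f$ is a constant plus $r+\frac n\tau(T_1+T_2)r$. By \eqref{eq:w} and Schur's test, $\|T_1+T_2\|\le C$. Hence
\begin{equation}\label{eq:biaslow}
\cB\ge(1+Cn/\tau)^{-2}\operatorname{Var}_\rho(f).
\end{equation}
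Finally, $T-T_1-T_2$ has rank one, so Weyl's inequality gives $\lambda_{2p}(T)\le\lambda_p(T_1)+\lambda_p(T_2)$. For every choice of $J$, therefore,
\begin{equation}\label{eq:Vup}
\cV\le\frac1n+\frac{4w_1(1)}\tau+\frac{4n}{\tau^2}\iint w_2^2\,d\rho\,d\rho .
\end{equation}
In the setting of the theorem $\tau\asymp L$.

(i) Suppose $n^{1/d_*}\ll L\ll n$. Then $\eta\to0$, and $\cV\le C\eta$ by \eqref{eq:Vup} and \eqref{eq:H1}. By \eqref{eq:spec}, the $\cH$-norm of a fixed polynomial is bounded uniformly in $L$. Polynomials are dense in $L^2(\rho)$, so \eqref{eq:Kfun} gives $\cB\to0$. Theorem~\ref{thm:exact} yields consistency.

Conversely, if $L\le Cn^{1/d_*}$ along a subsequence, then $V\ge c$ there by Lemma~\ref{lem:lower}. If $L\ge cn$ along a subsequence, then $\eta\to0$ there. Theorem~\ref{thm:exact} and \eqref{eq:biaslow} then keep the error away from zero.

(ii) Let $R=n^{1/(2s+d_*)}$. Then $n/\tau\asymp R^{d_*-1}$, $R\ll L$ and $\eta\to0$. Take $J=R^2$ in \eqref{eq:Vup}. By \eqref{eq:block}, \eqref{eq:mom} and $d_*>2$,
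\[
\|w_2(x,\cdot)\|_{L^2(\rho)}\le C\sum_{j>J}b_jj^{-d_*/4}\le CR^{1-d_*/2}.
\]
Since $w_1(1)\le CR$, we get $\cV\le CR^{d_*}/n$.

For the bias, take a Littlewood--Paley decomposition $f=\sum_{i\ge0}f^{[i]}$ in $\mathbb R^{d+1}$. The derivatives of order $j$ of $f^{[i]}$ are $O(2^{i(j-s)})$. Multiply $f^{[i]}$ by a smooth cutoff that equals one on the support of $\rho$, vanishes outside its $2^{-i}$-neighborhood, and has derivatives of order $j$ of size $O(2^{ij})$. Let $h^{[i]}$ be the restriction of the product to $\Sp$.

By Assumption~\ref{as:dim}, that neighborhood has uniform measure $O(2^{-i(d-d_*)})$. So the squared Sobolev norm of order $j$ of $h^{[i]}$ is $O(2^{i(2j-2s-d+d_*)})$. This holds for integers $j\ge0$, and hence for real $j\ge0$ by interpolation. By \eqref{eq:spec}, for $2^i\le R$,
\[
\|h^{[i]}\|_\cH^2\le C\big(\|h^{[i]}\|_{H^{(d-1)/2}}^2+L^{-2}\|h^{[i]}\|_{H^{(d+1)/2}}^2\big)\le C2^{i(d_*-1-2s)} .
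\]
The function $h=\sum_{2^i\le R}h^{[i]}$ thus has $\|h\|_\cH^2\le CR^{d_*-1-2s}$ and $\|f-h\|_{L^2(\rho)}^2\le CR^{-2s}$. By \eqref{eq:Kfun}, $\cB\le CR^{-2s}$. Theorem~\ref{thm:exact} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
We have $\eta\le C(R/n^{1/d})^{d-1}+1/n\to0$, so Theorem~\ref{thm:exact} applies. Let $\phi_\ell=n\nu_{L,\ell}/\tau$, and let $N_\ell\sim2\ell^{d-1}/(d-1)!$ be the number of harmonics of degree $\ell$. Then
\[
\cB=\sum_\ell\frac{\|f_\ell\|^2}{(1+\phi_\ell)^2},\qquad\cV=\frac1n\sum_\ell N_\ell\Big(\frac{\phi_\ell}{1+\phi_\ell}\Big)^2 .
\]
Theorem~\ref{thm:spec} gives
\begin{equation}\label{eq:filter}
\phi_0\ge cR^{d-1},\qquad\phi_\ell\ge c(R/\ell)^{d-1}\ \ (1\le\ell\le R),\qquad\phi_\ell\le C(R/\ell)^{d-1}\ \ (\ell\ge R).
\end{equation}
Since $0<s<d-1$ and $d\ge3$, the resulting bounds on dyadic blocks of both sums decay geometrically away from $\ell\asymp R$. The terms $\ell\ge R$ bound $\cB$ below, and the terms $\ell\le R$ bound $\cV$ below. Thus $\cB\asymp R^{-2s}$ and $\cV\asymp R^d/n$.

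By Theorem~\ref{thm:spec}, $\phi_\ell\sim(R/\ell)^{d-1}$ uniformly for $\ell/R$ in compact subsets of $(0,\infty)$. Together with the geometric decay, this gives
\[
R^{2s}\cB\to2sA\int_0^\infty\frac{t^{-2s-1}\,dt}{(1+t^{1-d})^2},\qquad\frac{n\cV}{R^d}\to\frac2{(d-1)!}\int_0^\infty\frac{t^{d-1}\,dt}{(1+t^{d-1})^2}.
\]
The substitution $y=t^{d-1}$ turns these into Beta integrals, with the values in \eqref{eq:power}. The last assertion follows from $\tau_0\asymp L$.
\end{proof}

\subsection{Proofs related to the Bayesian generalization error}\label{app:bayes}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
\emph{Mean squared error.} After normalization the ridge is $\sigma^2L^3/(9\pi^2)$, which exceeds $\tau_0$ for large $L$. So $\tau\asymp L^3$ and $\eta\le CL^{-2}+1/n$, and Theorem~\ref{thm:exact} applies if $L_0$ is large. We have $\phi_0\asymp n$ and
\[
\phi_\ell\asymp nL\,\ell^{1-d}(\ell+L)^{-4}\qquad(\ell\ge1).
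\]
This expression is of order one at $\ell=R$, so \eqref{eq:filter} holds. As above, $\E M(D_n)\asymp R^{-2s}+R^d/n$. For $L\ge cn^{1/3}$, \eqref{eq:biaslow} shows instead that $\E M(D_n)$ is bounded below.

\emph{Generalization error.} We return to the kernel $\Sigma_L$, and now let $K_n$, $T$ and $\lambda_p$ refer to it. Let $v(x)\le1$ be the posterior variance. The predictive law is $\mathcal N(\bar m(x),\sigma^2+v(x))$, so
\[
G(D_n)=\int\Big[\frac{(\bar m-f)^2}{2(\sigma^2+v)}+\frac12\log\Big(1+\frac v{\sigma^2}\Big)-\frac{v}{2(\sigma^2+v)}\Big]d\rho .
\]
The sum of the last two terms lies in $[0,v^2/(4\sigma^4)]$. In particular $G\ge M/(2\sigma^2+2)$, which proves the claim for $L\ge cn^{1/3}$.

Now let $L\le n^{1/3}$. We have
\[
v(x)=\min_a\big\{1-2a^T\Sigma_L(\x,x)+a^T(K_n+\sigma^2I)a\big\}.
\]
The choice $a=\one/n$ gives $v\le4(1-\Sigma_L(0))+\sigma^2/n\le CL^{-2}$. It remains to prove that $\E\int v^2d\rho\le CL^{-1}R^d/n$. If $L\ge n^{1/(d+2)}$, this is immediate from $R^d/n=R/L^3\ge L^{-3}$.

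Otherwise $R\ge L$, and $\phi_\ell\le C(R/\ell)^{d+3}$ for $\ell\ge R$. Put $\bar\tau=1+\sigma^2$ and choose $a=g(\x)$ with $g=(\bar\tau+nT)^{-1}\Sigma_L(\cdot,x)$. Taking expectations gives $\E v(x)\le1-n\langle g,\Sigma_L(\cdot,x)\rangle$. Hence
\[
\E\int v\,d\rho\le\sum_p\frac{\bar\tau\lambda_p}{\bar\tau+n\lambda_p}\le\frac Cn\sum_\ell N_\ell\min\{1,\phi_\ell\}\le\frac{CR^d}n .
\]
Together with $v\le CL^{-2}$, this is the required bound.

\emph{Stochastic complexity.} By the chain rule for relative entropy,
\[
\E F^0(D_n)=\E F^0(D_{L^3})+\sum_{j=L^3}^{n-1}\E G(D_j).
\]
By Jensen's inequality the first term lies between $0$ and $L^3(1+\|f\|^2)/(2\sigma^2)$, and $L^3\le nR^{1-d}\le nR^{-2s}$. Let $R_j$ be the value of $R$ at sample size $j$. Then $(j/n)^{1/(d-1)}\le R_j/R\le(j/n)^{1/(d+3)}$. Since $2s<d-1$, the sum is at most $C(nR^{-2s}+R^d)$. The terms with $j\ge n/2$ give the matching lower bound.
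\end{proof}

\end{document}
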